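# Tight Approximation Bounds for the Maximum Mortality Rate Clique Problem

Claude

*Autonomous unpublished manuscript*

The maximum mortality rate clique problem asks for a clique of diseases, shared by at least $\ell$ of $n$ patients, whose carriers have the highest mortality rate. The problem is known to be NP-hard when the graph may be chosen independently of the patient records. We determine its approximability, including the leading constant, on the comorbidity graph that the records themselves define through an Ochiai threshold. Fix a rational threshold $\Delta\in(0,1)$ and let $\theta=\Delta/(2-\Delta)$. If $\ell=O(\log n)$, then for every $\varepsilon>0$ the ratio $(\theta+\varepsilon)n/\ell$ is attainable in polynomial time, and the ratio $(\theta-\varepsilon)n/\ell$ is not unless P = NP. If $\ell/\log n$ tends to infinity at a computable rate, then the Exponential Time Hypothesis rules out the ratio $(1-\varepsilon)n/\ell$. In that range the ratio $n/\ell$, attained by a single disease, is asymptotically optimal. The decision problem is NP-complete even when $\Delta$, $\ell$, and the target mortality rate are all fixed.

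*Keywords*: Comorbidity graph; Ochiai coefficient; Hardness of approximation; Borsuk's problem

## 1. Introduction

Electronic health records (EHRs) list the diagnoses and outcomes of large patient populations. A common summary of such data is the comorbidity graph, which joins two diseases when the Ochiai coefficient of their patient sets reaches a threshold $\Delta$ (Kalgotra et al. 2020). Vaghfi Mohebbi et al. (2025) proposed searching this graph for lethal combinations of diseases and formulated the *maximum mortality rate clique problem* (MMRCP).

Vaghfi Mohebbi et al. (2026) prove that the decision version is NP-complete for every fixed frequency threshold $\ell$, with target rate one (their Theorem 1). They also prove it for every fixed target rate in $(0,1)$, with $\ell$ part of the input (their Theorem 2). Both results concern exact optimization. Both also take the graph as a separate input, and the graph built in the reductions is not the comorbidity graph of the accompanying records for any $\Delta$ (see Remark 1).

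Without the clique requirement, the problem amounts to finding a frequent association rule of high confidence. Angiulli et al. (2001) and Bessiere et al. (2020) establish NP-hardness for problems of this kind, and Wang et al. (2005) give inapproximability results for emerging patterns. Feldman (2006) shows that maximizing the agreement of a conjunction with labeled examples is NP-hard to approximate within $2-\varepsilon$. His gap is a constant fraction of the sample, so it bears on frequency thresholds proportional to the population. Afshani and Hatami (2008) study the approximation of cliques in high-dimensional threshold graphs, with cardinality as the objective. We know of no earlier analysis of the approximation ratio of the MMRCP.

### 1.1. Our Contributions

This article replaces NP-completeness by matching upper and lower bounds on the approximation ratio. Let $n$ be the number of patients, fix a rational $\Delta\in(0,1)$, and let $\theta=\Delta/(2-\Delta)$. Up to an arbitrarily small change in the constant, the best polynomial-time ratios are as follows.

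| Graph | Frequency threshold | Best ratio | Assumption for the lower bound |
|---|---|---|---|
| Comorbidity graph | $\ell=O(\log n)$ | $\theta n/\ell$ | P $\neq$ NP |
| Comorbidity graph | Superlogarithmic (Definition 3) | $n/\ell$ | Exponential Time Hypothesis (ETH) |
| Arbitrary graph | $\ell=o(n)$ | $n/\ell$ | P $\neq$ NP |

The constant $\theta$ has a simple source. Two diseases that share $\theta n$ patients are always adjacent, so an algorithm can ignore the clique requirement until its cohort has shrunk to about that size. The harder task is to show that it cannot go further. This requires records in which every nonadjacent pair of relevant diseases shares almost $\theta n$ patients, while nonadjacency is still rich enough to encode a gap instance of satisfiability. We obtain such records from the counterexamples to Borsuk's conjecture on spheres of small radius due to Kupavskii and Raigorodskii (2010).

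Section 2 defines the problem and states the main theorem. Section 3 proves the NP-hardness results, and Section 4 gives the matching algorithm. Section 5 treats larger frequency thresholds, and Section 6 discusses limitations and open questions.

## 2. Problem Statement

We follow the notation of Vaghfi Mohebbi et al. (2026). The records consist of a set $P$ of $n$ patients, a subset $\widetilde P$ of deceased patients, a set $V$ of diseases, and the set $A_u\subseteq P$ of patients with each disease $u$. Every disease has a patient and every patient has a disease. The Ochiai coefficient is
$$\sigma(u,v)=\frac{|A_u\cap A_v|}{\sqrt{|A_u|\,|A_v|}},$$
and the *comorbidity graph* $G_\Delta$ joins distinct $u,v\in V$ when $\sigma(u,v)\geqslant\Delta$. Cliques are non-empty and are taken in $G_\Delta$ unless stated otherwise. Throughout, $\Delta\in(0,1)$ is a fixed rational number and
$$\theta:=\frac{\Delta}{2-\Delta}.$$

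**Definition 1.** For non-empty $C\subseteq V$, let $\operatorname{den}(C):=\bigcap_{u\in C}A_u$ and $\operatorname{num}(C):=\operatorname{den}(C)\cap\widetilde P$. The set $C$ is *$\ell$-frequent* if $|\operatorname{den}(C)|\geqslant\ell$. Its *mortality rate* is $\mu(C):=|\operatorname{num}(C)|/|\operatorname{den}(C)|$, taken to be zero when $\operatorname{den}(C)$ is empty.

The MMRCP asks for an $\ell$-frequent clique of maximum mortality rate, and $\mu^*$ denotes that maximum. We allow the threshold to depend on the population. Thus $\ell=\ell(n)\in\{1,\dots,n\}$ is a function computable in time polynomial in $n$, with constant functions as the basic case.

**Definition 2.** An algorithm has *ratio* $\rho(n)$ if, on every feasible instance with $n$ sufficiently large, it returns an $\ell$-frequent clique $C$ with $\mu(C)\geqslant\mu^*/\rho(n)$.

**Definition 3.** The threshold $\ell$ is *superlogarithmic* if there is a computable function $n_0$ such that $\ell(n)\geqslant j\log_2 n$ for every positive integer $j$ and every $n\geqslant n_0(j)$.

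For example, thresholds of order $\log n\log\log n$, $\sqrt n$, and $n$ are superlogarithmic.

The ratio $n/\ell$ is easy to attain in any graph. If $C^*$ is optimal and $u\in C^*$, then $\{u\}$ is $\ell$-frequent and
$$\mu(\{u\})\geqslant\frac{|\operatorname{num}(C^*)|}{n}\geqslant\frac{\ell}{n}\,\mu^*. \tag{1}$$
The main theorem says how much this can be improved.

**Theorem 1.** *Fix a rational $\Delta\in(0,1)$ and $\varepsilon\in(0,\theta)$. The following hold for the MMRCP on $G_\Delta$.*

*(a) If $\ell=O(\log n)$, there is a polynomial-time algorithm with ratio $(\theta+\varepsilon)n/\ell$.*

*(b) If $\ell=o(n)$, no polynomial-time algorithm has ratio $(\theta-\varepsilon)n/\ell$, unless* P = NP.

*(c) If $\ell$ is superlogarithmic, no polynomial-time algorithm has ratio $(1-\varepsilon)n/\ell$, unless ETH fails.*

Parts (a), (b), and (c) are proved in Sections 4, 3, and 5, respectively. Here ETH is the hypothesis that 3SAT formulas of size $N$ cannot be decided in time $2^{o(N)}$ (Impagliazzo et al. 2001). We may and do assume that $\varepsilon$ is rational.

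**Remark 1.** In the reductions of Vaghfi Mohebbi et al. (2026), a disease arising from clause $i$ has patient set $P\setminus\{p_i\}$. The Ochiai coefficient is then $1$ within a clause and $(n-2)/(n-1)$ between clauses, so $G_\Delta$ is either complete or a disjoint union of triangles. The graph used in those reductions has no edges within a clause. The theorems there are stated for a given graph and are unaffected, but their proofs do not cover $G_\Delta$.

## 3. Complexity

The reduction combines two ingredients. The first is a gap version of satisfiability expressed through conflicts between labels. The second is a set system of constant size that determines which conflicts become non-edges.

### 3.1. Labels and Conflicts

We use two standard facts.

- **PCP theorem** (Arora et al. 1998, Dinur 2007). There are a constant $\gamma_0>0$ and a polynomial-time map from 3SAT formulas of size $N$ to formulas with $m\leqslant N(\log N)^{O(1)}$ clauses with the following property. Satisfiable formulas remain satisfiable, and otherwise every assignment violates at least $\gamma_0m$ clauses. By repeating all clauses, we may assume that $m$ exceeds any given constant.
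- **Expanders** (Arora and Barak 2009, Chapter 21). For every $\lambda>0$ there is a constant $d$ such that, for every $m$, one can construct in polynomial time a $d$-regular multigraph on $m$ vertices whose nontrivial eigenvalues are at most $\lambda d$ in absolute value. By the expander mixing lemma, vertex sets $S,S'$ with no edge between them satisfy $|S||S'|\leqslant\lambda^2m^2$.

The next lemma is a routine combination of the conflict graph of Feige et al. (1996) with expander amplification (Alon et al. 1995). Two-sided statements of this type also appear in Chalermsook et al. (2017).

**Lemma 1.** *Fix $\delta>0$. From a 3SAT formula $\mathcal F$ one can construct in polynomial time disjoint non-empty label classes $\Lambda_1,\dots,\Lambda_m$ of bounded size, and a symmetric conflict relation on their union $\Lambda$, with these properties. (A label may conflict with itself.)*

*(i) If $\mathcal F$ is satisfiable, there are labels $a_i\in\Lambda_i$ such that $a_i$ and $a_j$ do not conflict for any $i,j$.*

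*(ii) If $\mathcal F$ is unsatisfiable and $X,Y\subseteq\Lambda$ each meet at least $\delta m$ classes, then some label of $X$ conflicts with some label of $Y$.*

*Proof.* Apply the PCP theorem, and place an expander with $\lambda^2\leqslant\delta\gamma_0/3$ on the $m$ clauses. Let $\Gamma(i)$ be the set of neighbors of clause $i$. The labels of $\Lambda_i$ are the assignments to the variables occurring in $\Gamma(i)$, so there are at most $2^{3d}$ of them. A label of $\Lambda_i$ is *bad* if it violates a clause of $\Gamma(i)$. Two labels conflict if one of them is bad or if they disagree on a variable. The restrictions of a satisfying assignment give (i).

For (ii), suppose there is no conflict between $X$ and $Y$. Then neither set contains a bad label. If a variable is assigned both by a label of $X$ and by a label of $Y$, then all labels of $X\cup Y$ that assign it agree. Extend these common values to a full assignment.

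By the mixing lemma, the sets $\Gamma(i)$ of the classes met by $X$ cover all but at most $\gamma_0m/3$ clauses, and the same holds for $Y$. Our assignment satisfies every clause covered on both sides. It therefore violates at most $2\gamma_0m/3$ clauses, a contradiction. □

### 3.2. A Borsuk-Type Set System

We need sets of density one half whose smallest pairwise intersection is tiny and is attained inside every large subfamily. The next lemma is a set-system form of the construction of Kupavskii and Raigorodskii (2010), which builds on Kahn and Kalai (1993) and Frankl and Wilson (1981). The polynomial $g$ in the proof is, up to scaling, that of Kupavskii and Raigorodskii. We give a full proof of the form we need.

**Lemma 2.** *For every $\delta\in(0,1/2)$ there are non-empty finite sets $T$ and $\Omega$, subsets $B_t\subseteq\Omega$ for $t\in T$, and an integer $b$ with $0\leqslant b\leqslant\delta|\Omega|$ such that:*

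*(i) $|B_t|=|\Omega|/2$ for every $t$, and each $\omega\in\Omega$ lies in some but not all of the sets $B_t$;*

*(ii) $|B_s\cap B_t|\geqslant b$ for all $s,t\in T$;*

*(iii) every subset of $T$ with at least $\delta|T|$ elements contains distinct $s,t$ with $|B_s\cap B_t|=b$.*

*Proof.* Fix a positive integer $k$ with $1/(4k+2)<\delta$. Let $p$ be a large odd prime and $d:=2p+\lceil p^{2/3}\rceil$, so that $2p<d<4p$. Let $T$ consist of the vectors in $\{-1,1\}^d$ with an even number of negative entries. Hamming distances in $T$ are even and less than $4p$, so the only positive distance divisible by $p$ is $2p$.

Suppose $S\subseteq T$ has no pair at distance $2p$. For $x\in S$, define a function from $\{-1,1\}^d$ to $\mathbb F_p$ by
$$f_x(y):=1-(d-\langle x,y\rangle)^{p-1}.$$
The quantity $d-\langle x,y\rangle$ is twice the distance between $x$ and $y$. Hence $f_x(x)=1$ and $f_x(y)=0$ for every other $y\in S$. These functions are therefore linearly independent, and they lie in the span of the multilinear monomials of degree less than $p$. By Chebyshev's inequality,
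$$|S|\leqslant\sum_{i<p}\binom di\leqslant\frac{2^d\,d}{(d-2p)^2}\leqslant8p^{-1/3}|T|.$$
So for large $p$, every subset of size at least $\delta|T|$ contains a pair at distance $2p$. Such a pair has $\langle x,y\rangle/d=-r$, where $r:=4p/d-1\in(0,1)$.

Set $w:=2kr^{2k-1}$. Choose a uniform sign $\xi$ and uniform indices $i_1,\dots,i_{2k}\in\{1,\dots,d\}$, all independent. Define a random function $\omega:T\to\{-1,1\}$ by
$$\omega(x):=\begin{cases}\xi\,x_{i_1}&\text{with probability }w/(1+w),\\ \xi\,x_{i_1}\cdots x_{i_{2k}}&\text{with probability }1/(1+w).\end{cases}$$
Then $\Pr[\omega(x)=1]=1/2$ and
$$\Pr[\omega(x)=\omega(y)=1]=\frac{1+g(\langle x,y\rangle/d)}{4},\qquad\text{where } g(\tau):=\frac{w\tau+\tau^{2k}}{1+w}.$$
The function $g$ is convex and $g'(-r)=0$, so pairs at distance $2p$ minimize this probability. As $p\to\infty$ we have $r\to1$ and $g(-r)\to-(2k-1)/(2k+1)$. The minimum thus tends to $1/(4k+2)$, and we fix $p$ large enough that it is below $\delta$.

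All probabilities are rational, so $\omega$ is a uniform element of a finite multiset $\Omega$ of functions. Put $B_x:=\{\omega\in\Omega:\omega(x)=1\}$, and let $b$ be the smallest intersection size. Every claim now holds, except possibly the second part of (i).

To obtain it, delete the constant functions from $\Omega$. By the symmetry of $\xi$, the two constants have the same multiplicity $e$. The deletion lowers $|\Omega|$ by $2e$, and it lowers each $|B_x|$ and each intersection by $e$. Since $\delta<1/2$, we have $b-e\leqslant\delta(|\Omega|-2e)$. The coordinate functions remain, so $\Omega$ is still non-empty. □

We call the elements of $T$ *tags*. A pair of distinct tags $s,t$ is *critical* if $|B_s\cap B_t|=b$.

### 3.3. The Reduction

The reduction does not depend on which patients are deceased, so we leave that choice until afterwards.

**Theorem 2.** *Fix $\varepsilon\in(0,\theta)$ and $\ell=o(n)$. From a 3SAT formula $\mathcal F$ one can construct in polynomial time records on $n$ patients, and a set $Q$ of $\ell(n)$ patients, such that:*

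*(i) if $\mathcal F$ is satisfiable, then $G_\Delta$ has a clique $C$ with $\operatorname{den}(C)=Q$;*

*(ii) otherwise, every clique $C$ of $G_\Delta$ with $\operatorname{den}(C)\cap Q\neq\varnothing$ has $|\operatorname{den}(C)|\geqslant(\theta-\varepsilon)n$.*

*The number $n$ can be made larger than any given constant.*

*Proof.* Let $\theta_\delta:=(\Delta-2\delta)/(2-\Delta-2\delta)$, which tends to $\theta$ as $\delta\to0$. Fix rational numbers $\delta\in(0,\Delta/2)$ and $\vartheta\in(0,\theta_\delta)$ with $(1-2\delta)\vartheta\geqslant\theta-\varepsilon$. Apply Lemmas 1 and 2 with this $\delta$. The objects of Lemma 2 are constants, and asymptotic notation below refers to $m\to\infty$.

*The intended graph.* Let $V_0:=T\times\Lambda$ and $N:=|V_0|$. The sets $\{t\}\times\Lambda_i$ partition $V_0$ into $J:=|T|m$ *blocks*. Define a graph $G_0$ on $V_0$ in which distinct vertices $(s,a)$ and $(t,a')$ are nonadjacent exactly when $s,t$ is a critical pair and $a$ conflicts with $a'$. Set
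$$c:=N^2,\qquad n:=\lfloor Jc/\vartheta\rfloor,\qquad\ell:=\ell(n).$$

*Two tuning parameters.* For integers $K\geqslant0$, define
$$I(K):=\ell+(J-2)c+Kb+1,\qquad z(K):=\left\lfloor\frac{I(K)}{\Delta}\right\rfloor-\ell-(J-1)c-\frac{K|\Omega|}{2}.$$
For large $m$ we have $J-2\geqslant\Delta J$, and hence $z(0)\geqslant c\geqslant N$. Also $z(K+1)\geqslant z(K)-|\Omega|/2$. If $z(K)\geqslant0$, then
$$K\left(\frac{\Delta|\Omega|}{2}-b\right)\leqslant(1-\Delta)(\ell+Jc)+1-(2-\Delta)c\leqslant(1-\Delta)(\ell+Jc).$$
Since $b\leqslant\delta|\Omega|$, this gives
$$K|\Omega|\leqslant\frac{2(1-\Delta)}{\Delta-2\delta}\,(\ell+Jc). \tag{2}$$
We can therefore find in polynomial time the least $K\geqslant0$ with $z(K+1)<N$. Fix this $K$, and write $I:=I(K)$ and $z:=z(K)$. Then (2) holds and $N\leqslant z<N+|\Omega|/2$.

*The records.* The diseases are the elements of $V_0$ and one further disease $v_0$. There are six types of patients.

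1. The set $Q$ consists of $\ell$ patients who have every disease in $V_0$.
2. For each block, $c$ patients have exactly the diseases of $V_0$ outside that block.
3. For each $\omega\in\Omega$, $K$ patients have exactly the diseases $(t,a)$ with $\omega\in B_t$.
4. For each edge $uv$ of $G_0$, one patient has exactly $u$ and $v$.
5. For each $u\in V_0$, $z-\deg_{G_0}(u)$ patients have only $u$.
6. Further patients, who have only $v_0$, bring the total to $n$.

We check that there is room for type 6. By (2), types 1–3 account for
$$\ell+Jc+K|\Omega|\leqslant\frac{\ell+Jc}{\theta_\delta}=\left(\frac{\vartheta}{\theta_\delta}+o(1)\right)n$$
patients. Types 4 and 5 account for at most $zN=O(c)=o(n)$ patients. Since $\vartheta<\theta_\delta$, these five types contain fewer than $n$ patients for large $m$. Every patient has a disease, by Lemma 2(i) in the case of type 3.

*The comorbidity graph.* Every $u\in V_0$ satisfies
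$$|A_u|=\ell+(J-1)c+K|\Omega|/2+z=\lfloor I/\Delta\rfloor.$$
If $uv$ is an edge of $G_0$, then Lemma 2(ii) and the patient of type 4 give $|A_u\cap A_v|\geqslant I$. If distinct $u,v\in V_0$ are nonadjacent in $G_0$, then they lie in different blocks and their tags form a critical pair. In that case $|A_u\cap A_v|=I-1$. Because
$$I-1<\Delta\lfloor I/\Delta\rfloor\leqslant I,$$
we have $\sigma(u,v)\geqslant\Delta$ exactly on the edges of $G_0$. Thus $G_\Delta$ is $G_0$ together with the isolated vertex $v_0$.

*Proof of (i).* Take labels $a_1,\dots,a_m$ from Lemma 1(i). The set $C:=T\times\{a_1,\dots,a_m\}$ is a clique, and $Q\subseteq\operatorname{den}(C)$. It meets every block, which excludes the patients of type 2. It uses every tag, which excludes type 3 by Lemma 2(i). It has at least three elements and avoids $v_0$, which excludes types 4–6. Hence $\operatorname{den}(C)=Q$.

*Proof of (ii).* If $\operatorname{den}(C)$ meets $Q$, then $C\subseteq V_0$. Call a tag $t$ *heavy* if $\{a:(t,a)\in C\}$ meets at least $\delta m$ label classes. If two heavy tags formed a critical pair, Lemma 1(ii) would give two nonadjacent vertices of $C$. By Lemma 2(iii), fewer than $\delta|T|$ tags are heavy. So $C$ meets at most
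$$\delta|T|\cdot m+|T|\cdot\delta m=2\delta J$$
blocks. The type 2 patients of every other block belong to $\operatorname{den}(C)$. Therefore
$$|\operatorname{den}(C)|\geqslant(1-2\delta)Jc\geqslant(1-2\delta)\vartheta n\geqslant(\theta-\varepsilon)n.\qquad\square$$

*Proof of Theorem 1(b).* Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$, and let $\widetilde P:=Q$. If $\mathcal F$ is satisfiable, then $\mu^*=1$, and an algorithm with ratio $(\theta-\varepsilon)n/\ell$ finds a clique of rate at least $\ell/((\theta-\varepsilon)n)$. Otherwise every clique has rate at most $\ell/((\theta-\varepsilon/2)n)$, which is smaller. The algorithm would thus decide 3SAT. □

Next we consider the decision problem with all three parameters fixed.

**Problem**: High Mortality Rate Clique with fixed parameters, $\text{HMRC}(\Delta,\ell,\bar\mu)$
**Instance**: Records $P$, $\widetilde P$, $V$, and $A_u$ for $u\in V$.
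**Question**: Is there an $\ell$-frequent clique $C$ of $G_\Delta$ with $\mu(C)\geqslant\bar\mu$?

**Corollary 1.** *For every rational $\Delta\in(0,1)$, positive integer $\ell$, and rational $\bar\mu\in(0,1]$, the problem $\mathrm{HMRC}(\Delta,\ell,\bar\mu)$ is NP-complete. Moreover, for $h:=\lceil\bar\mu\ell\rceil$ and every $\varepsilon\in(0,\theta)$, it is NP-hard to distinguish $\mu^*\geqslant\bar\mu$ from $\mu^*\leqslant h/((\theta-\varepsilon)n)$.*

*Proof.* Membership in NP is clear. In Theorem 2, let $\widetilde P$ be any $h$ patients of $Q$. Case (i) gives $\mu^*\geqslant h/\ell\geqslant\bar\mu$. Case (ii) gives $\mu^*\leqslant h/((\theta-\varepsilon)n)$, which is less than $\bar\mu$ for large $n$. □

Corollary 1 contains Theorems 1 and 2 of Vaghfi Mohebbi et al. (2026). Their setting, in which the graph is arbitrary, also has a tight ratio.

**Corollary 2.** *Let $\ell=o(n)$ and $\varepsilon\in(0,1)$. If the graph is an arbitrary part of the input, then the ratio $n/\ell$ is attainable in polynomial time, and the ratio $(1-\varepsilon)n/\ell$ is not unless* P = NP.

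*Proof.* The first claim is (1). The second follows from Theorem 1(b), since $\theta\to1$ as $\Delta\to1$. □

**Remark 2.** The hardness does not rely on deaths being rare. Fix a rational $\beta\in(0,1)$. Declare deceased all of $Q$, and a fraction $\beta$, rounded down, of each class of identical patients of types 2, 3, and 6. The population mortality rate is then $\beta+o(1)$. In case (i) we have $\mu^*=1$. In case (ii), $\operatorname{den}(C)\setminus Q$ is a union of whole classes, so $\mu^*\leqslant\beta+\ell/((\theta-\varepsilon)n)$. It is thus NP-hard to exceed the population rate by any fixed amount, even when some $\ell$-frequent clique has rate one.

**Remark 3.** The construction has $|V|=O(m)$ and $n=m^{O(1)}$, and $m$ is quasi-linear in the size of $\mathcal F$. Under ETH, the ratio in Theorem 1(b) is therefore not attainable in time $2^{|V|^{1-\alpha}}n^{O(1)}$ for any fixed $\alpha>0$. Exhaustive search solves the problem exactly in time $2^{|V|}(n|V|)^{O(1)}$.

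## 4. Combinatorial Approximation Algorithm

The algorithm rests on one property of the Ochiai coefficient.

**Lemma 3.** *If $|A_u\cap A_v|\geqslant\theta n$, then $\sigma(u,v)\geqslant\Delta$.*

*Proof.* Let $x:=|A_u\cap A_v|$. Then $2\sqrt{|A_u||A_v|}\leqslant|A_u|+|A_v|\leqslant n+x$. Hence $\sigma(u,v)\geqslant2x/(n+x)\geqslant2\theta/(1+\theta)=\Delta$. □

Algorithm 1 uses partial enumeration to guess the few diseases of an optimal clique that each remove many patients from the cohort. It also guesses the deceased patients to be retained. If the cohort is still large after this, Lemma 3 shows that the remaining candidates are pairwise adjacent.

**Algorithm 1:** Partial Enumeration for the MMRCP

**Input:** Records, a threshold $\ell\leqslant\theta n$, and $\varepsilon>0$
**Output:** An $\ell$-frequent clique, if one exists

1. If some disease $u$ has $|\operatorname{num}(\{u\})|\geqslant\ell/\theta$, return $\{u\}$.
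2. For each $\ell$-frequent clique $S$ with $|S|\leqslant\lceil2/\varepsilon\rceil$ and each $W\subseteq\operatorname{num}(S)$:
   - Let $L$ be the set of $v\in V\setminus S$ that are adjacent to every vertex of $S$ and satisfy $W\subseteq A_v$ and $|\operatorname{den}(S)\setminus A_v|\leqslant\varepsilon n/2$.
   - Set $C\leftarrow S$. While $|\operatorname{den}(C)|>(\theta+\varepsilon)n$ and $L\setminus C\neq\varnothing$, add a vertex of $L\setminus C$ to $C$.
   - Record $C$.
3. Return a recorded set of highest mortality rate.

**Theorem 3.** *Suppose $\ell\leqslant\theta n$, and let $C^*$ be an optimal solution. Algorithm 1 runs in time $2^{\ell/\theta}|V|^{\lceil2/\varepsilon\rceil}(n|V|)^{O(1)}$ and returns an $\ell$-frequent clique $C$ with*
$$\mu(C)\geqslant\min\left\{\mu^*,\ \frac{\min\{\ell,|\operatorname{num}(C^*)|\}}{(\theta+\varepsilon)n}\right\}. \tag{3}$$

*Proof.* A singleton returned in Step 1 is $\ell$-frequent and has rate at least $\ell/(\theta n)$, so it satisfies (3). If Step 2 is reached, then $|\operatorname{num}(S)|<\ell/\theta$ for every $S$, which gives the running time.

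Every recorded set is feasible. This is clear if no vertex is added to $S$. Otherwise $|\operatorname{den}(S)|>(\theta+\varepsilon)n$, so any two vertices of $L$ share more than $\theta n$ patients. By Lemma 3, $S\cup L$ is a clique. Each addition starts from more than $(\theta+\varepsilon)n$ patients and removes at most $\varepsilon n/2$ of them. So more than $\theta n\geqslant\ell$ patients remain.

To prove (3), start with $S$ equal to any singleton in $C^*$. While some $v\in C^*$ has $|\operatorname{den}(S)\setminus A_v|>\varepsilon n/2$, add it to $S$. There are fewer than $2/\varepsilon$ additions, so the final $S$ is considered in Step 2. Take the iteration with this $S$ and $W=\operatorname{num}(C^*)$. Then $C^*\setminus S\subseteq L$, and the recorded set $C$ satisfies $W\subseteq\operatorname{num}(C)$.

If $|\operatorname{den}(C)|\leqslant(\theta+\varepsilon)n$, then $\mu(C)\geqslant|W|/((\theta+\varepsilon)n)$. Otherwise $C=S\cup L\supseteq C^*$. In that case $\operatorname{den}(C)\subseteq\operatorname{den}(C^*)$, and hence $\mu(C)\geqslant\mu^*$. □

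*Proof of Theorem 1(a).* If $\ell=O(\log n)$, then $\ell\leqslant\theta n$ for large $n$, and Algorithm 1 runs in polynomial time. Since $\mu^*\leqslant\min\{\ell,|\operatorname{num}(C^*)|\}/\ell$, inequality (3) gives $\mu(C)\geqslant\mu^*\ell/((\theta+\varepsilon)n)$. □

**Remark 4.** The gap in Corollary 1 is tight for every $\bar\mu$. If $\mu^*\geqslant\bar\mu$, then $|\operatorname{num}(C^*)|\geqslant h$. For large $n$, inequality (3) then gives a clique of rate at least $h/((\theta+\varepsilon)n)$.

## 5. Complexity at Superlogarithmic Frequency Thresholds

We now show that the improvement over (1) disappears beyond logarithmic $\ell$. Here the difficulty comes from the frequency requirement alone. As in Feldman (2006), one class of patients forces a solution to make many choices, and the other class penalizes inconsistent choices. We need the penalty to be accurate in a multiplicative sense, using only logarithmically many kinds of deceased patients.

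The reduction starts from the following problem, where $\gamma\in(0,1)$ is a constant.

**Problem**: $\gamma$-Gap CSP
**Instance**: $k$ variables over an alphabet $\Sigma$, and $m=O(k)$ constraints, each on two distinct variables.
**Question**: Are all constraints simultaneously satisfiable (a yes-instance), or does every assignment violate at least $\gamma m$ of them (a no-instance)?

Guruswami et al. (2024, Theorems 1.2 and 4.1) prove that, under ETH, there is a constant $\gamma$ for which this problem requires time $f(k)|\Sigma|^{k^{1-o(1)}}$ for every computable $f$. We use only the consequence that it cannot be solved in time $f(k)|\Sigma|^{O(\log\log k)}$. We may assume that $m\geqslant3$.

**Definition 4.** A *grouped family* is an indexed family of subsets of a universe $U$, partitioned into groups. Groups may be empty, and different members may be equal as sets. The family is *$R$-spread* if every subfamily that meets a fraction $\varphi$ of the groups has a union of size at least $R\varphi$.

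The next lemma gives a gap of the minimum label cover type (compare Chalermsook et al. 2017). Its density form allows amplification by direct products.

**Lemma 4.** *Let $r:=1+\gamma/4$. Given an instance of $\gamma$-Gap CSP and an integer $\tau\geqslant1$, one can construct in time $(m|\Sigma|)^{O(\tau)}$ a grouped family with $g:=m^{2\tau}$ groups such that, for $\nu:=(2m)^\tau$:*

*(i) for a yes-instance, one can choose one member from each group so that the union has size at most $\nu$;*

*(ii) for a no-instance, the family is $r^\tau\nu$-spread.*

*Proof.* First let $\tau=1$. The universe consists of the triples $(e,x,a)$, where $e$ is a constraint, $x$ is one of its two variables, and $a\in\Sigma$. There is one group for each ordered pair of constraints. Its members correspond to the assignments $\alpha$ to the variables of the pair that satisfy both constraints. The member for $\alpha$ consists of all triples $(e,x,\alpha(x))$ in the universe with $x$ in the domain of $\alpha$. The restrictions of a satisfying assignment give (i).

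For (ii), take a subfamily that meets a fraction $\varphi$ of the groups. Let $E'$ be the set of constraints occurring in those groups, and let $\psi:=|E'|/m$. Then $\varphi\leqslant\psi^2$. Let $L_x$ be the set of values that the subfamily assigns to $x$. The union has size $\sum_e\sum_{x\in e}|L_x|$.

Both lists of a constraint in $E'$ are non-empty. If both are singletons, their values satisfy the constraint, so this happens for at most $(1-\gamma)m$ constraints. The size of the union, divided by $2m$, is therefore at least
$$\psi+\tfrac12\max\{0,\psi-1+\gamma\}.$$
If $\psi\leqslant1-\gamma/2$, then $r\psi\leqslant1$, so this is at least $r\psi^2$. Otherwise it is at least $\psi+\gamma/4\geqslant r\psi^2$. This proves (ii) for $\tau=1$.

For general $\tau$, take the $\tau$-fold product. The product of two grouped families has a group $(i,j)$ for each pair of groups, with members $F\times F'$ for $F$ in group $i$ and $F'$ in group $j$. Property (i) is immediate. For (ii), it suffices to show that the product of an $R_1$-spread family and an $R_2$-spread family is $R_1R_2$-spread.

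Let the second family have $g_2$ groups, and take a subfamily of the product that meets a fraction $\varphi$ of the groups. For each $j$, let $\varphi_j$ be the fraction of indices $i$ for which $(i,j)$ is met. Let $X_j$ be the union of the first factors of the members chosen from these groups. Then $|X_j|\geqslant R_1\varphi_j$.

For a point $x$ of the first universe, the fiber of the union over $x$ contains a member of group $j$ whenever $x\in X_j$. The fiber thus has size at least $R_2|\{j:x\in X_j\}|/g_2$. Summing over $x$ shows that the union has size at least $R_2\sum_j|X_j|/g_2\geqslant R_1R_2\varphi$. □

We also need a short list of sets that behave like random subsets of $U$. The next lemma is a standard derandomization in the manner of Naor and Naor (1993) and Porat and Rothschild (2011).

**Lemma 5.** *There is a computable function $f_0$ with the following property. Given a set $U$ with $|U|\geqslant2$ and integers $w,g\geqslant2$, one can construct in time $f_0(w,g)|U|^{O(1)}$ a list of at most $f_0(w,g)\log_2|U|$ subsets of $U$ such that:*

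*(i) each element of $U$ lies in exactly a fraction $1/w$ of the listed sets;*

*(ii) each subset of $U$ of size at least $w\ln(2g)$ is disjoint from at most a fraction $1/g$ of them.*

*Proof.* Put $s:=\lceil w\ln(2g)\rceil$, $q:=4gs^2$, and $L:=q\lceil\log_2|U|\rceil$. We construct maps $h_1,\dots,h_L:U\to\{1,\dots,q\}$ in turn. At each stage, a pair of elements has weight $2^j$, where $j$ is the number of earlier maps on which the pair collides.

Define the next map one element at a time, choosing the value that minimizes the weight of collisions with the elements already treated. The colliding pairs then carry at most a fraction $1/q$ of the total weight. The final total is at most $|U|^2(1+1/q)^L\leqslant2^{4L/q}$, so each pair collides on at most $4L/q$ maps. Consequently, any set of $s$ elements is mapped injectively by all but at most a fraction $2s^2/q=1/(2g)$ of the maps.

List the set $\{x\in U:\pi(h_j(x))=1\}$ for every $j$ and every $\pi:\{1,\dots,q\}\to\{1,\dots,w\}$. The list has length $Lw^q$ and satisfies (i). If $h_j$ is injective on a set of $s$ elements, that set is missed for a fraction $(1-1/w)^s\leqslant1/(2g)$ of the maps $\pi$. This gives (ii). □

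**Theorem 4.** *Assume ETH. Fix $\varepsilon\in(0,1)$, and let $\ell$ be superlogarithmic with $\ell(n)\leqslant(1-\varepsilon)n$ for all large $n$. Then no polynomial-time algorithm distinguishes, for all large $n$, between $\mu^*=1$ and $\mu^*\leqslant(1+\varepsilon)\ell/n$ on $G_\Delta$.*

*Proof.* Fix $\eta\in(0,1/4]$ such that $1/\eta$ is an integer, $1-3\eta\geqslant\Delta$, and $(1+3\eta)/(1-\eta)^2\leqslant1+\varepsilon$.

*Parameters.* Given an instance of $\gamma$-Gap CSP, let $\tau$ be the least positive integer with
$$r^\tau\geqslant\eta^{-2}\ln(2m^{2\tau}). \tag{4}$$
Then $\tau=O(\log\log k)$ and $g=m^{2\tau}\geqslant r^\tau\geqslant2/\eta$. Apply Lemma 4, and then apply Lemma 5 with $w:=\nu/\eta$. Let $M$ be the length of the resulting list. Take
$$n:=\max\left\{|U|,\ n_0\!\left(\lceil f_0(w,g)/\eta\rceil\right),\ \lceil g/(\eta\varepsilon^2)\rceil,\ n_1\right\},$$
where the constant $n_1$ is large enough for the statements about large $n$ to apply. By Definition 3, $M\leqslant\eta\ell$.

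*The records.* The diseases are the members of the grouped family and one further disease $v_0$ that every patient has. For each listed set $Y$, create $\lceil\ell/((1-\eta)M)\rceil$ deceased patients, who have exactly those members that are disjoint from $Y$. The total number $\tilde n$ of deceased patients satisfies
$$\frac{\ell}{1-\eta}\leqslant\tilde n\leqslant\frac{\ell}{1-\eta}+M\leqslant(1+3\eta)\ell\leqslant(1-\varepsilon^2)n.$$
The other $n-\tilde n\geqslant g/\eta$ patients are alive. Divide them as evenly as possible into $g$ classes, one for each group. The patients of a class have exactly the members outside their group. Each class has at least $(1-\eta)(n-\tilde n)/g$ patients and at most $2n/g\leqslant\eta n$ patients.

*Yes-instances.* Let $C$ consist of the members given by Lemma 4(i). No live patient belongs to $\operatorname{den}(C)$. By Lemma 5(i), the union of these members meets at most a fraction $\nu/w=\eta$ of the listed sets. Thus $|\operatorname{num}(C)|\geqslant(1-\eta)\tilde n\geqslant\ell$.

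Any two diseases of $C$ are shared by all patients except at most $\eta\tilde n$ deceased patients and two live classes. Their Ochiai coefficient is therefore at least $1-3\eta\geqslant\Delta$. So $C$ is an $\ell$-frequent clique with $\mu(C)=1$.

*No-instances.* Let $C$ be any $\ell$-frequent set of diseases, and suppose it meets a fraction $\varphi$ of the groups. Let $x$ and $y$ be the numbers of deceased and live patients in $\operatorname{den}(C)$.

If $\varphi<\eta$, then $x\leqslant\tilde n$ and $y\geqslant(1-\eta)^2(n-\tilde n)$.

If $\varphi\geqslant\eta$, then by Lemma 4(ii) and (4), the members in $C$ have a union of size at least $\eta r^\tau\nu\geqslant w\ln(2g)$. Lemma 5(ii) gives $x\leqslant\tilde n/g<\ell$. Since $C$ is $\ell$-frequent, $\operatorname{den}(C)$ contains a live patient, and hence an entire live class. So $y\geqslant(1-\eta)(n-\tilde n)/g$.

In both cases $x/y\leqslant\tilde n/((1-\eta)^2(n-\tilde n))$. It follows that
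$$\mu(C)=\frac{x}{x+y}\leqslant\frac{\tilde n}{(1-\eta)^2n}\leqslant(1+\varepsilon)\frac{\ell}{n}.$$

The construction takes time $f(k)|\Sigma|^{O(\log\log k)}$ for a computable $f$. A polynomial-time algorithm that distinguishes the two cases would solve $\gamma$-Gap CSP within a bound of the same form, contradicting ETH. □

*Proof of Theorem 1(c).* Suppose a polynomial-time algorithm has ratio $(1-\varepsilon)n/\ell$. No ratio is smaller than one, so $\ell\leqslant(1-\varepsilon)n$ for all large $n$. When $\mu^*=1$, the algorithm finds an $\ell$-frequent clique of rate at least $\ell/((1-\varepsilon)n)$, which exceeds $(1+\varepsilon)\ell/n$. This contradicts Theorem 4. □

## 6. Conclusion

On the comorbidity graph with a fixed rational threshold $\Delta\in(0,1)$, the best polynomial-time ratio for the MMRCP has order $n/\ell$ whenever $\ell=o(n)$, assuming P $\neq$ NP. Under the same assumption, its leading constant is $\Delta/(2-\Delta)$ for $\ell=O(\log n)$. Under ETH, the constant is one for superlogarithmic $\ell$. For the threshold $\Delta=0.1191$ used by Vaghfi Mohebbi et al. (2026), the first constant is about $0.063$.

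These are worst-case results in which the number of diseases grows, and they do not predict running times on a fixed catalogue of diagnoses. The exponent of Algorithm 1 depends on $\varepsilon$, and its role is to show that the lower bound is exact. Theorem 1(c) uses a stronger hypothesis than Theorem 1(b). This seems unavoidable for $\ell=n^{o(1)}$, since Algorithm 1 then runs in subexponential time and NP-hardness would place all of NP in subexponential time.

We leave open whether the ratio $\theta n/\ell$ itself is attainable in polynomial time for fixed $\ell$. It would also be useful to identify properties of real EHR data under which ratios independent of $n$ are possible.
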